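# Robust asymptotic tracking over homomorphically encrypted data with finite modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies asymptotic tracking of a dynamic reference by a controller that runs on additively homomorphic ciphertexts, with a fixed modulus and no re-encryption. Feng and Kim solved this problem for an exactly known process with rational data, by placing the closed-loop poles near the origin. We remove these restrictions, keeping their actuator structure and their assumptions of a known exosystem and bounded initial states. Consider any linear error-feedback regulator, with an internal model at the process input, that tracks uniformly and exponentially over a bounded family of real processes. A periodic integer controller reproduces its tracking error within $\varepsilon\gamma^k$, $\gamma<1$, under a modulus $O(\varepsilon^{-2})$. This order is optimal in the worst case when the measurements share a quantization step and the actuator receives one residue per input. For a single process, we give a necessary and sufficient condition for tracking with this actuator, and a time-invariant design. We also exhibit a family for which no time-invariant integer regulator stabilizes the scaled loop. Under nonresonance conditions, no actuator with linear time-invariant dynamics and fewer states can tolerate input-gain uncertainty.

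## 1 Introduction

Homomorphic encryption (HE) lets a remote computer evaluate a control law without seeing the signals involved [2,3]. The computation takes place in the integers modulo a number $q$. A dynamic controller that is to run indefinitely therefore needs an integer state matrix [4], and its output must be recoverable from a residue.

Early solutions used re-encryption [2,5] or state resets [6]. Kim, Shim, Sandberg and Johansson [7] avoided both through a time-varying approximation of a given controller, with a small persistent error. Lee, Lee and Kim [8] proved that every minimal single-input single-output (SISO) process has a time-invariant stabilizing controller with an integer state matrix.

Asymptotic convergence calls for dynamic quantization [9], which magnifies a persistent control input without bound. Feng and Kim [1] showed that a dynamic reference can nevertheless be tracked under a finite modulus. Their actuator reconstructs the input through the recursion satisfied by the reference. Feng, Ma, Kim and Xu [10] later separated the zooming rate from the closed-loop speed in an asymptotic stabilization problem. The tracking theorem [1, Theorem 1] has three restrictions (see Section 2.3):

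1. The process and the exosystem have rational coefficients.
2. The loop must be redesigned to be very fast, which in general requires controllability.
3. The process is known exactly.

This paper removes all three. Theorem 1 encrypts a given internal-model regulator, for a whole family of processes that it regulates uniformly, under one modulus of order $\varepsilon^{-2}$ for accuracy $\varepsilon$. It combines the actuator of [1] with the approach of [7]. The additional ingredient is a one-period delay in the integer state, which lets all coefficients be rounded at the cost of a single scale factor. Theorem 2 builds on [8] to characterize when this actuator can achieve tracking for one process.

We then prove three lower bounds. They concern the modulus needed to reproduce a regulator (Theorem 3), time-invariant integer regulators (Proposition 1), and the memory of a linear actuator (Proposition 2).

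Section 2 formulates the problem and Section 3 contains the results. Section 4 gives an example, and Section 5 concludes. The proof of Proposition 1 is in the Appendix.

**Notation.** $\|\cdot\|$ is the $\infty$-norm or its induced norm, and $\rho(\cdot)$ is the spectral radius. $Q(\cdot)$ rounds every entry of a vector or matrix to a nearest integer. $\mathbb Z_q$ is the ring of integers modulo $q$. Signals are zero at negative times. The letter $c$ denotes a positive constant that may change between occurrences.

## 2 Problem formulation

### 2.1 Additively homomorphic encryption

We use the model of [1], of which the Paillier cryptosystem [11] is an instance. The plaintexts lie in $\mathbb Z_q$, and $\mathbf{Dec}(\mathbf{Enc}(x))=x$. For ciphertext vectors and any integer matrix $M$, reduced modulo $q$,
$$\mathbf{Dec}(\mathbf c_1\oplus\mathbf c_2)=\mathbf{Dec}(\mathbf c_1)+\mathbf{Dec}(\mathbf c_2)\bmod q,\qquad \mathbf{Dec}(M\cdot\mathbf c_1)=M\,\mathbf{Dec}(\mathbf c_1)\bmod q .$$

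### 2.2 Tracking control of an uncertain process

The process and the exosystem are
$$x_p(k+1)=Ax_p(k)+Bu(k),\qquad y_p(k)=Cx_p(k),\tag{1}$$
$$v_p(k+1)=Sv_p(k),\qquad r(k)=Ev_p(k),\tag{2}$$
with $u\in\mathbb R^w$ and $y_p,r\in\mathbb R^v$. All matrices are real, and [1] is the case $E=I$. The pair $(S,E)$ is known, while $(A,B,C)$ lies in a bounded set $\mathcal P$. Initial states are *admissible* if $\|x_p(0)\|,\|v_p(0)\|\le C_0$, where $C_0>0$ is known. The goal is
$$e(k):=y_p(k)-r(k)\to0.\tag{3}$$

Let $\lambda^\nu+a_1\lambda^{\nu-1}+\dots+a_\nu$ be the minimal polynomial of $S$. We place an internal model [12] at the process input:
$$u(k)=\mu(k)-\sum_{j=1}^{\nu}a_ju(k-j).\tag{4}$$
With $\chi(k)=(x_p(k),u(k-1),\dots,u(k-\nu),v_p(k))$, equations (1), (2) and (4) become
$$\chi(k+1)=A_e\chi(k)+B_e\mu(k),\qquad e(k)=C_e\chi(k).\tag{5}$$
A *regulator* is a real system
$$z(k+1)=Fz(k)+Ge(k),\qquad \mu(k)=Hz(k)+Je(k),\qquad z(0)=0.\tag{6}$$
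The loop (5)–(6) has state $(\chi,z)$, output $(e,z)$, and matrices
$$\mathcal A=\begin{bmatrix}A_e+B_eJC_e&B_eH\\GC_e&F\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}C_e&0\\0&I\end{bmatrix}.$$
Its signals are marked with a superscript $\circ$. Deleting the rows and columns of $v_p$ from $\mathcal A$ gives a matrix $\mathcal A_0$.

**Assumption 1.** There are $c_0>0$ and $\rho_0\in(0,1)$ such that $\|\mathcal C\mathcal A^k\|\le c_0\rho_0^k$ for all $k\ge0$ and all processes in $\mathcal P$.

**Remark 1.** This covers the usual setting of robust regulation. Suppose that $\mathcal P$ is compact and that, for each member, $\mathcal A_0$ is Schur and the regulator equations
$$\Gamma S=A\Gamma+BV,\qquad C\Gamma=E\tag{7}$$
are solvable. Let $v_p$ range over the spectral subspace of $S$ for $|\lambda|\ge1$, on which $S$ is invertible. The vectors $(\Gamma v_p,VS^{-1}v_p,\dots,VS^{-\nu}v_p,v_p,0)$ form an invariant subspace inside $\ker\mathcal C$. By counting dimensions, it is the spectral subspace of $\mathcal A$ for $|\lambda|\ge1$.

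Choose $\rho_0<1$ above the moduli of all remaining eigenvalues, throughout $\mathcal P$. Then $\mathcal C\mathcal A^k=\frac1{2\pi i}\oint_{|\lambda|=\rho_0}\lambda^k\mathcal C(\lambda I-\mathcal A)^{-1}d\lambda$, and compactness gives Assumption 1. The same argument gives $\|\mathcal A_0^k\|\le c_0\rho_0^k$ for suitable $c_0$.

### 2.3 Limitations of scaling by the zooming-in factor

In [1], signals are quantized with step $l(k)=l(0)\gamma^k$. The factor $\gamma$ must exceed the closed-loop spectral radius and make $S/\gamma$ an integer matrix. If the rational matrix $S$ has the eigenvalue $1$, then $1/\gamma$ is a rational algebraic integer, so $\gamma\le1/2$. A stable uncontrollable mode at $0.6$ is thus already excluded.

For a sinusoid of one radian per sample, $(\operatorname{tr}S)^2/\det S=4\cos^21$ is irrational, so no $\gamma$ works in any coordinates. Finally, the controller in [1] uses the solution of (7) as a feedforward gain, so a model error generally destroys (3).

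**Control objectives:** Achieve (3) for all processes in $\mathcal P$ and all admissible initial states, under one finite $q$ and without re-encryption. The actuator has no access to $y_p$ or $r$. It receives $w$ ciphertexts per step and, as in [1], computes with real numbers.

## 3 Encrypted tracking control

### 3.1 Periodic controller design and finite modulus

The sensor sends $\mathbf{Enc}(Q(y_p(k)/l(k))\bmod q)$, and the reference provider sends $\mathbf{Enc}(Q(r(k)/l(k))\bmod q)$. Homomorphic subtraction gives a ciphertext of
$$\eta(k):=Q\Big(\frac{y_p(k)}{l(k)}\Big)-Q\Big(\frac{r(k)}{l(k)}\Big)=\frac{e(k)}{l(k)}+e_q(k),\qquad\|e_q(k)\|\le1.\tag{8}$$

**Encrypted controller:** An *integer controller* is a linear system from $\eta$ to $m\in\mathbb Z^w$ with integer coefficients and zero initial state. Evaluating it with $\oplus$ and $\cdot$ produces a ciphertext $\mathbf m(k)$.

**Algorithm on the actuator side:** With a fixed gain $s>0$, the actuator computes
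$$m_a(k)=\mathbf{Dec}(\mathbf m(k))-q\Big\lfloor\frac{\mathbf{Dec}(\mathbf m(k))+q/2}{q}\Big\rfloor,\qquad \mu(k)=s\,l(k)\,m_a(k),\tag{9}$$
and applies (4). This is the algorithm of [1, Section 3.2], apart from the gain $s$ and the use of the minimal polynomial. The following observation also comes from there.

**Lemma 1.** Suppose that the plaintext loop formed by (5), (8), an integer controller and $\mu(k)=s\,l(k)m(k)$ satisfies $\|m(k)\|<q/2$ for all $k$. Then the encrypted loop has the same trajectory, and $m_a=m$.

**Proof.** If the inputs of the two loops agree before time $k$, then so do $\eta(0),\dots,\eta(k)$. Hence $\mathbf{Dec}(\mathbf m(k))=m(k)\bmod q$, and (9) returns $m(k)$. The claim follows by induction. ∎

We now build an integer controller from (6). Fix $\gamma\in(\rho_0,1)$ different from the moduli of the eigenvalues of $F$. After a real change of coordinates, which affects only $c_0$,
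$$\frac F\gamma=\begin{bmatrix}F_1&0\\0&F_2\end{bmatrix},\qquad \frac G\gamma=\begin{bmatrix}G_1\\G_2\end{bmatrix},\qquad H=[H_1\ \ H_2],$$
where $F_1$ and $F_2^{-1}$ are Schur. Either block may be absent. In this subsection, constants are independent of $s$, $k$, $C_0$ and the member of $\mathcal P$.

Let $N$ be the least positive integer with $\|F_1^N\|\le s$ and $\|F_2^{-N}\|\le s$. For small $s$ we have $N\le c\log(1/s)$. Put
$$\Phi=Q(F_2^N),\qquad\Theta=F_2^{-N}\Phi .$$
Since $\Theta-I=F_2^{-N}(\Phi-F_2^N)$, for small $s$ both matrices are invertible and
$$\|\Theta-I\|\le cs,\qquad\|\Theta^{-1}\|\le2,\qquad\|\Phi^{-1}\|\le2s.\tag{10}$$
For $0\le i<N$, put $\Psi_i=Q(\Phi F_2^{N-1-i}G_2)$ and $R_i=Q(H_2F_2^i\Theta/s)$. Then
$$\|\Phi^{-1}\Psi_i-F_2^{N-1-i}G_2\|\le cs,\qquad\|sR_i-H_2F_2^i\Theta\|\le cs.\tag{11}$$
Finally, let $M_{i,0}=J$ and
$$M_{i,t}=\mathbf 1_{\{t\le N\}}H_1F_1^{t-1}G_1+\begin{cases}H_2F_2^{t-1}G_2,&1\le t\le i,\\ sR_i\Phi^{-1}\Psi_{N+i-t},&i<t\le N+i.\end{cases}$$
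Writing $k=jN+i$ with $0\le i<N$, the controller is
$$\begin{aligned}\xi(j+1)&=\Phi\,\xi(j)+\sum_{t=0}^{N-1}\Psi_t\,\eta((j-1)N+t),\qquad\xi(0)=0,\\ m(k)&=R_i\,\xi(j)+\sum_{t=0}^{N+i}Q(M_{i,t}/s)\,\eta(k-t).\end{aligned}\tag{12}$$
Its coefficients are integers and have period $N$. It stores $\xi$ and at most $2N$ values of $\eta$. The next lemma shows that it is a small perturbation of the scaled regulator.

**Lemma 2.** For all small $s$ and every input $\eta$ of (12), there is a real sequence $\bar z$ with $\bar z(0)=0$ such that
$$\bar z(k+1)=\frac F\gamma\bar z(k)+\frac G\gamma\eta(k)+\delta_z(k),\qquad s\,m(k)=H\bar z(k)+J\eta(k)+\delta_m(k),\tag{13}$$
$$\|\delta_z(k)\|+\|\delta_m(k)\|\le cs\sum_{t=k-2N+1}^{k}\big(\|\eta(t)\|+\|\bar z(t)\|\big).\tag{14}$$

**Proof.** Define
$$\zeta(j):=\Phi^{-1}\xi(j+1)=\xi(j)+\sum_{t=0}^{N-1}\Phi^{-1}\Psi_t\,\eta((j-1)N+t).$$
Then $\zeta(0)=0$ and
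$$\zeta(j+1)=\Phi\zeta(j)+\sum_{t=0}^{N-1}\Phi^{-1}\Psi_t\,\eta(jN+t).\tag{15}$$
For $k=jN+i$, let $\bar z=(z_1,z_2)$ with
$$z_1(k)=\sum_{t=1}^NF_1^{t-1}G_1\eta(k-t),\qquad z_2(k)=F_2^i\Theta\zeta(j)+\sum_{t=1}^{i}F_2^{t-1}G_2\eta(k-t).$$
The first block of $\delta_z(k)$ is $-F_1^NG_1\eta(k-N)$, of norm at most $cs\|\eta(k-N)\|$. The second block vanishes if $i<N-1$. If $i=N-1$, then
$$z^+:=F_2z_2(k)+G_2\eta(k)=\Phi\zeta(j)+\sum_{t=0}^{N-1}F_2^{N-1-t}G_2\,\eta(jN+t),$$
and the second block equals
$$\Theta\zeta(j+1)-z^+=(\Theta-I)z^++\Theta\big(\zeta(j+1)-z^+\big).$$
By (10), (11) and (15), its norm is at most $cs\big(\|z_2(k)\|+\sum_{t=0}^{N-1}\|\eta(jN+t)\|\big)$.

For the output, the definitions of $M_{i,t}$ and $\zeta$ give
$$sR_i\xi(j)+\sum_{t=0}^{N+i}M_{i,t}\eta(k-t)=H\bar z(k)+J\eta(k)+(sR_i-H_2F_2^i\Theta)\zeta(j).$$
Since $\zeta(j)=\Theta^{-1}z_2(jN)$, the last term has norm at most $cs\|z_2(jN)\|$. The left side differs from $s\,m(k)$ by at most $cs\sum_{t=0}^{N+i}\|\eta(k-t)\|$. This proves (14). ∎

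The main result follows by closing the loop.

**Theorem 1.** Let Assumption 1 hold, and let $\gamma\in(\rho_0,1)$ differ from the moduli of the eigenvalues of $F$. There is a constant $c_*$ with the following property. For every $\varepsilon\in(0,1/2]$, one can choose $s$ so that (12) has period $N\le c_*\log(1/\varepsilon)$ and, with $l(k)=sC_0\gamma^k$ and any modulus
$$q\ge c_*\varepsilon^{-2},\tag{16}$$
the encrypted loop satisfies $m_a(k)=m(k)$ and
$$\|e(k)-e^\circ(k)\|\le\varepsilon C_0\gamma^k,\qquad\|\mu(k)-\mu^\circ(k)\|\le\varepsilon C_0\gamma^k\tag{17}$$
for all $k$, all processes in $\mathcal P$ and all admissible initial states. In particular, (3) holds throughout $\mathcal P$.

If also $\|\mathcal A_0^k\|\le c_0\rho_0^k$ on $\mathcal P$, then the same bound can be imposed on $x_p-x_p^\circ$ and $u-u^\circ$.

**Proof.** Consider the plaintext loop, with $\bar z$ from Lemma 2. Put $X=(\chi/l,\bar z)$ and $X^\circ=(\chi^\circ/l,z^\circ/l)$. By (5), (8) and (13),
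$$X(k+1)=\frac{\mathcal A}{\gamma}X(k)+W(k),\qquad W=\begin{bmatrix}B_e(Je_q+\delta_m)/\gamma\\ Ge_q/\gamma+\delta_z\end{bmatrix}.$$
The sequence $X^\circ$ obeys this recursion with $W=0$. Also $X(0)=X^\circ(0)$, and this vector has norm at most $1/s$. With $\beta=\rho_0/\gamma<1$ and $\Delta(k)=\|\mathcal C(X(k)-X^\circ(k))\|$, Assumption 1 gives
$$\|\mathcal CX^\circ(k)\|\le\frac{c_0\beta^k}{s},\qquad\Delta(k)\le c_0\sum_{t=0}^{k-1}\beta^{k-1-t}\|W(t)\|.\tag{18}$$
Hence, for $t\ge0$,
$$\|\eta(t)\|+\|\bar z(t)\|\le1+2\Delta(t)+2c_0\beta^t/s.\tag{19}$$
Substitute (19) into (14). The geometric terms contribute a constant independent of $s$ and $N$, so
$$\|\delta_m(k)\|+\|W(k)\|\le c\Big(1+sN\big(1+\max_{t\le k}\Delta(t)\big)\Big).\tag{20}$$
By (18), there is a constant $c_1$ such that, for $k\ge1$,
$$\Delta(k)\le c_1+c_1sN\big(1+\max_{t<k}\Delta(t)\big).$$
For small $s$ we have $c_1sN\le1/2$, because $N\le c\log(1/s)$. Since $\Delta(0)=0$, induction gives $\Delta(k)\le2c_1+1$ for all $k$. By (20), $\delta_m$ and $W$ are then bounded by a constant.

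It follows from (13) and (19) that
$$\|e(k)-e^\circ(k)\|+\|\mu(k)-\mu^\circ(k)\|\le c\,l(k)=cs\,C_0\gamma^k,\qquad\|m(k)\|\le c/s^2 .$$
Take $s=\varepsilon/c_2$ with a sufficiently large constant $c_2$. Then (17) holds, and (16) implies $\|m(k)\|<q/2$ for suitable $c_*$. Lemma 1 transfers these conclusions to the encrypted loop. Since $e^\circ(k)\to0$, (3) follows.

Finally, $W$ has no $v_p$-component, so $X-X^\circ$ evolves with the matrix $\mathcal A_0/\gamma$. Under the additional hypothesis, $X-X^\circ$ is therefore bounded by a constant. Enlarging $c_2$ proves the last statement. ∎

**Remark 2.** Splitting a controller into stable and antistable parts, truncating the first and implementing the second periodically, is the approach of [7]. In (12), the input reaches $\xi$ one period late. The error from rounding $\Psi_i$ is consequently divided by $\Phi$, and $\xi$ needs no scale factor of its own. The modulus pays $1/\varepsilon$ once for the signals and once for the coefficients.

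### 3.2 Solvability and time-invariant controllers

Now fix one process, with no regulator given. Let $(A_o,B_o,C_o)$ be the quotient of (5) by its unobservable subspace, with state $\chi_o$. Let $\rho_*$ be the largest modulus of an uncontrollable eigenvalue of $(A_o,B_o)$, or zero if there is none. We use two known facts.

- **Reduction to one loop [13].** For a minimal triple $(A',B',C')$, there are a matrix $K_0$ and vectors $b_1,b_2$ such that $(A'+B'K_0C',\,B'b_1,\,b_2^\top C')$ is minimal.
- **Integer stabilization [8, Theorem 1].** A SISO process with coprime real numerator and denominator has a strictly proper stabilizing controller whose denominator is a monic integer polynomial.

**Theorem 2.** The following are equivalent.

1. For some $q$, $s$ and $l(k)\to0$, every admissible initial state has a sequence of messages under which the actuator (4), (9) achieves (3).
2. $\rho_*<1$.
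3. For some $s$ and $l(k)\to0$, a time-invariant encrypted integer controller with this actuator achieves (3) for all admissible initial states and all sufficiently large $q$.

In that case, for each $\gamma\in(\rho_*,1]$ there are a time-invariant integer controller and positive constants $s,q_0,\delta,c$ such that $m_a=m$ and $\|e(k)\|\le c\,l(k)$ whenever
$$q\ge q_0,\qquad l(0)\ge C_0,\qquad |l(k+1)/l(k)-\gamma|\le\delta\quad\text{for all }k.$$
Moreover, if (7) is solvable, then $\rho_*\le\rho(A+BK)$ for every stabilizing $K$. Thus stabilizability and (7) suffice.

**Proof.** Assume 1. Then $e\to0$ and $\mu\to0$, so observability gives $\chi_o\to0$. The class of $\chi_o$ modulo the controllable subspace evolves autonomously and also tends to zero.

The classes of admissible initial states span this quotient. Indeed, the stored inputs in (5) can be steered from zero to arbitrary values, so every $\chi$ differs from a controllable state by a vector $(x_p,0,v_p)$. Hence $\rho_*<1$.

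If (7) is solvable, apply $u=Vv_p+K(x_p-\Gamma v_p)$. For $k\ge\nu$, the term $Vv_p$ cancels in $\mu(k)=u(k)+\sum_ja_ju(k-j)$. Thus $e$ and $\mu$ are $O(\beta^k)$ for every $\beta>\rho(A+BK)$. The preceding argument, with this rate, gives $\rho_*\le\rho(A+BK)$.

Assume 2, and take $\gamma\in(\rho_*,1]$. The controllable part of $(A_o/\gamma,B_o/\gamma,C_o)$ is minimal, and the remaining part is Schur. The two cited facts and a companion realization give a stabilizing controller $(F,G,H,J)$ for this triple, with $F$ an integer matrix. If the controllable part is trivial, take the zero controller.

For large $h$, the loop remains Schur when $G,H,J$ are replaced by $Q(hG)/h$, $Q(hH)/h$ and $Q(h^2J)/h^2$. Set $s=h^{-2}$ and use
$$\xi(k+1)=F\xi(k)+Q(hG)\eta(k),\qquad m(k)=Q(hH)\xi(k)+Q(h^2J)\eta(k).$$
In the plaintext loop, $(\chi_o/l,\xi)$ is driven by the bounded signal $e_q$. Its matrices depend continuously on $l(k+1)/l(k)$, and its state matrix is Schur when that ratio equals $\gamma$.

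Choose a norm in which this Schur matrix is a strict contraction. The contraction persists uniformly for ratios within a small $\delta$ of $\gamma$. Hence $e/l$ and $m$ are uniformly bounded, and Lemma 1 applies. Taking $\gamma<1$ and $l(k)=C_0\gamma^k$ gives 3. Clearly 3 implies 1. ∎

**Remark 3.** For a controllable process satisfying (7), $\rho_*=0$. Every convergence rate available in [1] is therefore recovered, now for real data, although the input may differ from the one used there. Slow zooming is also allowed, for example $l(k)=C_0/(1+\delta k)$ with $\gamma=1$. If the powers of $S$ are bounded and $l$ is summable, then $u$ is bounded by (4), and so is $x_p$ when $(A,C)$ is detectable.

### 3.3 Lower bounds

**Modulus:** Let $v\ge2$ and $w=1$. Let $A$ be the $v\times v$ upper shift, $B$ the last unit vector, $C=E=I$, and $S=A+B[1\ 0\cdots0]$. Then $(A,B)$ is controllable and (7) holds with $\Gamma=I$, so $\rho_*=0$. Every row $J$ is the feedthrough of a regulator satisfying Assumption 1 for this process: add to it an observer-based stabilizer of $(A_o+B_oJC_o,B_o,C_o)$.

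Take $C_0=1$ and $v_p(0)=0$. At time zero, (17) requires
$$|u(0)-Jx_p(0)|\le\varepsilon\qquad\text{whenever }\|x_p(0)\|\le1.\tag{21}$$
Any controller built from $\oplus$ and $\cdot$ returns an affine function of $Q(x_p(0)/l(0))$ modulo $q$. Let $q_J(\varepsilon)$ be the least modulus for which (21) can be met by some step $l(0)$, some affine map $\mathbb Z_q^v\to\mathbb Z_q$, and an *arbitrary* decoding map $\mathbb Z_q\to\mathbb R$. Theorem 1 gives $q_J(\varepsilon)=O(\varepsilon^{-2})$.

**Theorem 3.** Let $J=[1\ \ \theta^\top]$ with $\theta\in[0,1]^{v-1}$.

(a) For every positive function $\omega(\varepsilon)=o(\varepsilon^{-2})$, there is a fixed $\theta$ such that $q_J(\varepsilon)>\omega(\varepsilon)$ along a sequence $\varepsilon\to0$.

(b) For almost every $\theta$,
$$\liminf_{\varepsilon\to0}\frac{\log q_J(\varepsilon)}{\log(1/\varepsilon)}\ge2-\frac1v .$$

**Proof.** Let $\varepsilon$ be small and suppose that (21) is met with $q\le1/(4\varepsilon^2)$. We first find $h_0\in\mathbb Z$ and $h\in\mathbb Z^{v-1}$ with
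$$1\le h_0\le c_3q\varepsilon,\qquad\|\theta-h/h_0\|\le c_3\varepsilon,\tag{22}$$
where $c_3\ge2$ depends only on $v$.

Write $l=l(0)$. The states $\pm(t,0,\dots,0)$ with $0<t<\min\{l/2,1\}$ have the same quantization, so (21) forces $l\le2\varepsilon$.

Let $\Lambda\subset\mathbb Z^v$ be the kernel of the linear part of the affine map. It is a lattice of determinant at most $q$. For nonzero $\eta\in\Lambda$ with $l\|\eta\|\le1$, choose an integer $t$ with $1/2<tl\|\eta\|\le1$. The states $\pm tl\eta$ produce the same residue, so $tl|J\eta|\le\varepsilon$. Therefore
$$|J\eta|\le2\varepsilon\|\eta\|.\tag{23}$$

Minkowski's second theorem [14] gives independent $\eta_1,\dots,\eta_v\in\Lambda$, in order of increasing norm, with $\prod_i\|\eta_i\|\le\det\Lambda$. Let $U$ have columns $\eta_i/\|\eta_i\|$. Its entries are at most $1$ in modulus and $|\det U|\ge1$, so $U^{-1}$ is bounded in terms of $v$.

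If $l\|\eta_v\|\le1$, then (23) gives $J=(JU)U^{-1}=O(\varepsilon)$, although the first entry of $J$ is $1$. Hence $\|\eta_v\|>1/l\ge1/(2\varepsilon)$, and
$$\prod_{i<v}\|\eta_i\|\le2q\varepsilon\le\frac1{2\varepsilon}\le\frac1l .$$
So (23) applies to $\eta_1,\dots,\eta_{v-1}$, and $J$ lies within $O(\varepsilon)$ of a multiple of the last row of $U^{-1}$. That row is parallel to the integer vector $(h_0,h)$ of signed maximal minors of $[\eta_1\cdots\eta_{v-1}]$, which has norm $O(q\varepsilon)$. Comparing first entries shows that $h_0\ne0$. Normalizing the sign and dividing by the first entry gives (22).

For (a), let $\theta_1=\sum_i2^{-n_i}$ for increasing positive integers $n_i$, and put $\varepsilon_j=(2c_3)^{-1}\sum_{i>j}2^{-n_i}$. At $\varepsilon=\varepsilon_j$, the fraction $h_1/h_0$ in (22) differs from the $j$th partial sum, but lies within $3c_3\varepsilon_j$ of it. Thus $2^{-n_j}/h_0\le3c_3\varepsilon_j$, and
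$$q\ge\frac{2^{-n_j}}{3c_3^2\varepsilon_j^2}.$$
This also holds if $q>1/(4\varepsilon_j^2)$. It remains to choose $n_{j+1}$ so large that $\varepsilon^2\omega(\varepsilon)<2^{-n_j}/(3c_3^2)$ for all $\varepsilon\le2^{-n_{j+1}}$.

For (b), fix $\tau>v/(v-1)$. Since $\sum_{h_0}h_0^{(v-1)(1-\tau)}<\infty$, the Borel–Cantelli lemma shows that almost every $\theta$ satisfies $\|\theta-h/h_0\|\ge c\,h_0^{-\tau}$ for all $h$ and $h_0\ge1$, with $c$ depending on $\theta$ and $\tau$. By (22), $q\ge c\,\varepsilon^{-1-1/\tau}$, which again also holds if $q>1/(4\varepsilon^2)$. Let $\tau$ decrease to $v/(v-1)$ along a sequence. ∎

**Time invariance:** A time-invariant integer controller with $l(k)=l(0)\gamma^k$ acts as a regulator (6) in which $F/\gamma$ is an integer matrix. Boundedness of the scaled signals is obtained from $\rho(\mathcal A_0)<\gamma$. This route, which works for one process, cannot give Theorem 1.

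**Proposition 1.** For $S=E=1$, there is a compact two-parameter family $\mathcal P$ of SISO processes with both of the following properties.

1. A first-order regulator satisfies Assumption 1.
2. There are no $\gamma\in(0,1]$ and regulator (6), of any order, with $F/\gamma$ an integer matrix and $\rho(\mathcal A_0)<\gamma$ throughout $\mathcal P$.

The proof is in the Appendix.

**Actuator memory:** The recursion (4) stores $w\nu$ numbers. To see whether some of them could be moved into the encrypted controller, consider any actuator
$$x_a(k+1)=F_ax_a(k)+\psi_k(\sigma(k)),\qquad u(k)=H_ax_a(k)+\varphi_k(\sigma(k)).\tag{24}$$
Here the message $\sigma(k)$ lies in a fixed finite set $\Sigma$, and the maps $\psi_k,\varphi_k$ are arbitrary.

**Proposition 2.** Let $(S,E)$ be observable and let (7) be solvable. Suppose that each eigenvalue $\lambda$ of $S$ satisfies $|\lambda|\ge1$, is not an eigenvalue of $A$, and gives $\left[\begin{smallmatrix}A-\lambda I&B\\C&0\end{smallmatrix}\right]$ full column rank. Suppose also that, for every process $(A,B\Omega,C)$ with $\Omega$ near $I_w$ and every admissible initial state, some message sequence makes (24) achieve (3). Then $\dim x_a\ge w\nu$.

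**Proof.** Fix $\Omega$ and let $M=\dim x_p+\dim x_a+\dim v_p$. Let $\mathcal O$ and $\mathcal O_r$ be the $M$-step observability matrices of the actuator–process cascade and of (2). Let $\ell$ be a row with $\ell\mathcal O=0$.

At each $k$, the product of $\ell$ with the stacked outputs $y_p(k),\dots,y_p(k+M-1)$ depends only on $M$ messages. It therefore takes at most $L=|\Sigma|^M$ values. Consider $L+1$ tracking runs with exosystem states $(i/L)v_p(k)$, $0\le i\le L$. At each $k$, two runs give the same value, so (3) implies $\ell\mathcal O_rS^kv_p(0)\to0$.

This holds for all admissible $v_p(0)$. As $S$ has no eigenvalue in the open unit disc, $\ell\mathcal O_r=0$. Hence the range of $\mathcal O_r$ lies in that of $\mathcal O$. By the Cayley–Hamilton theorem, every reference is the output, for all time, of an unforced motion of the cascade.

Keep only the modes of this motion at eigenvalues of $S$, which does not change its output. Then $(x_p-\Gamma v_p,\ \Omega u-Vv_p)$ is a trajectory of $(A,B,C)$ with zero output, made of polynomial multiples of $\lambda^k$ for these eigenvalues. By the rank condition, each leading coefficient vanishes, so the trajectory is zero. Thus every sequence $\Omega^{-1}VS^kv_p(0)$ is an unforced output of (24).

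The matrices $\Omega^{-1}$ span $\mathbb R^{w\times w}$. These sequences therefore span a space of dimension $w\cdot\dim\operatorname{span}\{VS^k:k\ge0\}$.

If $Vg(S)=0$ for a polynomial $g$, then (7) gives $\Gamma g(S)S=A\Gamma g(S)$. The spectra of $A$ and $S$ are disjoint, so $\Gamma g(S)=0$. Then $Eg(S)=0$, and observability gives $g(S)=0$. Hence $V,VS,\dots,VS^{\nu-1}$ are independent, and $\dim x_a\ge w\nu$. ∎

## 4 Example

Consider
$$x_p(k+1)=b\,u(k),\quad y_p=x_p,\quad b\in[1,1.1],\qquad S=\begin{bmatrix}0&1\\-1&2\cos1\end{bmatrix},\quad E=[1\ \ 0].$$
The gain is uncertain and the reference is the sinusoid of Section 2.3, so [1] does not apply. Here a controller for the architecture of Section 3.1 can be verified by hand. Take $s=1$, $\gamma=1/1.05$, $l(k)=40C_0\gamma^k$, and
$$m(k)=\eta(k-1)-\eta(k).$$
Let $d$ be the unit delay and $\bar p(d)=1-2.1(\cos1)d+1.1025d^2$. The plaintext loop satisfies
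$$\big[1+1.05(b-2\cos1)d+1.05(1.05-b)d^2\big]\eta=\bar p(d)e_q+\iota,$$
where $\iota$ collects the initial conditions and $\sum_k|\iota(k)|\le6.5\,C_0/l(0)$.

The absolute values of the two nonconstant coefficients on the left sum to less than $0.14$. Those of the coefficients of $(1-d)\bar p(d)$ sum to less than $6.48$. Hence $\eta$ is bounded and
$$|m(k)|\le\frac{6.48+0.33}{0.86}<8 .$$
Since $m(k)$ is an integer, Lemma 1 applies for every $q\ge15$. Four-bit plaintexts thus give $e(k)=O(\gamma^k)$ for all $b\in[1,1.1]$.

## 5 Conclusions

Encrypted asymptotic tracking under a finite modulus does not need rational data, fast poles or an exact process model. Every regulator satisfying Assumption 1 can be reproduced to accuracy $\varepsilon$ with period $O(\log(1/\varepsilon))$ and modulus $O(\varepsilon^{-2})$. For one process, $\rho_*<1$ is the exact solvability condition for the actuator (4), (9).

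Theorem 3 concerns the reproduction of a prescribed regulator. We have not determined the least modulus when only (3) is required, and we do not claim that (16) is numerically smaller than the bound of [1] where both apply.

## Appendix: Proof of Proposition 1

We use Smyth's theorem [15]: if the set of conjugates of a nonzero algebraic integer is not closed under inversion, then the product of $\max\{1,|\alpha|\}$ over the conjugates $\alpha$ exceeds $1.32$.

*The family.* With $d$ the unit delay, put
$$D_0=1-1.1d,\qquad g=1+g_1d+g_2d^2,\qquad b_g=1-(1-d)D_0\,g,\qquad|g_1|,|g_2|\le\kappa .$$
Since $b_g(0)=0$, the equation $g\,y=b_gu$ has a strictly proper observer canonical realization of order four. Add an uncontrollable mode at $0.95$ to its output. This defines $\mathcal P$. Equation (7) is solvable because $b_g(1)=1$.

Write the transfer function of a regulator as $-N_c/D_c$, with $D_c=\det(I-dF)$. Then
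$$\det(I-d\mathcal A_0)=(1-0.95d)\,\phi_g,\qquad\phi_g=(1-d)gD_c+b_gN_c=N_c+(1-d)g\,(D_c-D_0N_c).$$
The choice $N_c=1$, $D_c=D_0$ gives $\phi_g=1$. Property 1 follows from Remark 1.

*Consequences of stability.* Suppose that some $\gamma$ and regulator violate property 2. Then $\gamma>0.95$, and no $\phi_g$ vanishes on $\mathbb D=\{|d|\le1/\gamma\}$. Let $\phi$ and $b$ denote $\phi_g$ and $b_g$ for $g=1$, and put $f=(D_c-D_0N_c)/\phi$. On $\mathbb D$,
$$\frac{\phi_g}{\phi}=1+d(1-d)(g_1+g_2d)f\ne0,\qquad\frac{D_c}{\phi}=D_0+bf.\tag{25}$$
For nonreal $d\in\mathbb D$, the values $g_1+g_2d$ cover the disc of radius $\kappa|\operatorname{Im}d|/3$ about zero. Also $|d(1-d)|\ge|\operatorname{Im}d|^2$. For real $d$, these values cover $[-\kappa,\kappa]$ and $f(d)$ is real. Thus (25) implies
$$|f(d)|\le\frac{3}{\kappa|\operatorname{Im}d|^3}\quad(d\notin\mathbb R),\qquad|d(1-d)f(d)|\le\frac1\kappa\quad(d\in\mathbb R).\tag{26}$$
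We have $D_c=\prod_\alpha(1-\gamma\alpha d)$, where $\alpha$ runs over the eigenvalues of $F/\gamma$. For $\kappa$ above an absolute constant, three facts follow.

(i) *The product $\prod_\alpha\max\{1,|\alpha|\}$ is less than $1.2$.* Since $\phi(0)=1$ and $\phi$ has no zero in $\mathbb D$, Jensen's formula identifies the logarithm of this product with the mean of $\log|D_c/\phi|$ on $\partial\mathbb D$. There $|D_0|\ge0.1$. By (25) and (26), the mean is at most
$$\log\frac{1.1}{\gamma}+\frac1{2\pi}\int_0^{2\pi}\log\Big(1+\frac{c}{\kappa|\sin t|^3}\Big)dt,$$
with $c$ absolute. The integral tends to zero as $\kappa\to\infty$ by dominated convergence, and $1.1/\gamma<1.16$.

(ii) *Some eigenvalue $\alpha_*$ is real and greater than $1$.* Indeed, $D_0(0.8)>0>D_0(0.95)$. By (25) and (26), $D_c/\phi$ also changes sign between these points.

(iii) *Every zero of $D_c$ in $\mathbb D$ has $|\operatorname{Im}d|\le0.1$.* Elsewhere in $\mathbb D$, we have $|D_0|\ge0.11$ and $|bf|\le c/\kappa$.

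*The contradiction.* Let $\pi$ be the minimal polynomial of the algebraic integer $\alpha_*$. Its roots are eigenvalues of $F/\gamma$. By (i) and Smyth's theorem, they are closed under inversion.

A root with $|\alpha|\ge1$ has $|\alpha|<1.2$, and (iii) applied to $d=1/(\gamma\alpha)$ gives $|\sin\arg\alpha|\le0.12$. By inversion, every root satisfies this angular bound and $1/1.2<|\alpha|<1.2$. Hence
$$|\alpha^2-1|\le\big||\alpha|^2-1\big|+2|\sin\arg\alpha|\le0.44+0.24<1 .$$
The integer $|\pi(1)\pi(-1)|$ is the product of these numbers over the roots, so it is zero. This is impossible, because $\pi$ is irreducible and has the root $\alpha_*>1$. ∎

## References

[1] S. Feng and J. Kim. Asymptotic tracking control of dynamic reference over homomorphically encrypted data with finite modulus. arXiv:2409.18787, 2024.

[2] K. Kogiso and T. Fujita. Cyber-security enhancement of networked control systems using homomorphic encryption. *IEEE Conference on Decision and Control*, 2015.

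[3] J. Kim, D. Kim, Y. Song, H. Shim, H. Sandberg and K. H. Johansson. Comparison of encrypted control approaches and tutorial on dynamic systems using Learning With Errors-based homomorphic encryption. *Annual Reviews in Control*, 54, 2022.

[4] J. H. Cheon, K. Han, H. Kim, J. Kim and H. Shim. Need for controllers having integer coefficients in homomorphically encrypted dynamic system. *IEEE Conference on Decision and Control*, 2018.

[5] J. Kim, H. Shim and K. Han. Dynamic controller that operates over homomorphically encrypted data for infinite time horizon. *IEEE Transactions on Automatic Control*, 68, 2023.

[6] C. Murguia, F. Farokhi and I. Shames. Secure and private implementation of dynamic controllers using semihomomorphic encryption. *IEEE Transactions on Automatic Control*, 65, 2020.

[7] J. Kim, H. Shim, H. Sandberg and K. H. Johansson. Method for running dynamic systems over encrypted data for infinite time horizon without bootstrapping and re-encryption. *IEEE Conference on Decision and Control*, 2021.

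[8] J. Lee, D. Lee and J. Kim. Stabilization by controllers having integer coefficients. arXiv:2505.00481, 2025.

[9] R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45, 2000.

[10] S. Feng, Q. Ma, J. Kim and S. Xu. Asymptotic stabilization under homomorphic encryption: A re-encryption free method. arXiv:2504.09248, 2025.

[11] P. Paillier. Public-key cryptosystems based on composite degree residuosity classes. *EUROCRYPT*, 1999.

[12] B. A. Francis and W. M. Wonham. The internal model principle of control theory. *Automatica*, 12, 1976.

[13] F. M. Brasch and J. B. Pearson. Pole placement using dynamic compensators. *IEEE Transactions on Automatic Control*, 15, 1970.

[14] J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.

[15] C. J. Smyth. On the product of the conjugates outside the unit circle of an algebraic integer. *Bulletin of the London Mathematical Society*, 3, 1971.
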